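\documentclass[10pt,journal,twocolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\newcommand{\mean}[1]{\langle #1\rangle}

\title{\LARGE \bf A Short Proof of Practical Stabilization by Extremum Seeking for Systems with Odd Polynomial Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In \cite{SS}, Scheinker and Scheinker studied systems whose input enters through an odd polynomial. Their main theorem states that if an explicit averaged system is globally uniformly asymptotically stable, then a high-frequency extremum seeking feedback tracks it for all time and achieves semiglobal practical stability. Their proof splits the feedback into harmonics and invokes a weak-limit averaging theorem and a practical stability theorem. We give a short, self-contained proof from Taylor's formula and Gronwall's inequality. The data are twice continuously differentiable in the state and piecewise differentiable in time, with jumps allowed. We make explicit the customary requirement that the local bounds on the data and their derivatives, and on the number of jumps, be uniform in time. An example shows that the theorem is false without it.
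\end{abstract}

\section{Introduction}

\paragraph*{Motivation}
Stabilization by fast oscillation goes back at least to Kapitza's pendulum \cite{Kap}. Limit theorems for highly oscillatory systems \cite{KJ,SL} were brought to extremum seeking in \cite{Durr}, and in \cite{SK13} the extremum seeker itself became a stabilizing feedback for unknown plants. Placing the cost in the phase of the dither gave a bounded feedback \cite{SK14}, which was extended to discontinuous dithers in \cite{SS16}. In \cite{SS} (see also \cite[Ch.~7]{Book}) this feedback was adapted to systems that are not affine in control.

For an input polynomial of degree $2m+1$, the proof in \cite{SS} rewrites the closed loop as an affine system with $(m+1)(m+2)$ sinusoidal inputs. It computes the weak limit of each input times the primitive of every other, and inserts these limits into the averaging theorem of \cite{SS16}, which rests on weak convergence and the Arzel\`a--Ascoli theorem. Stability is then obtained from \cite{MA}. Other tools for systems of this kind include Lie bracket approximation \cite{Durr} and second-order averaging \cite{AT,AP}, which avoids the affine decomposition but relies on near-identity changes of coordinates. A recent treatment of the affine case with noise \cite{S26} combines integration by parts, an oscillatory integral lemma and a separation of resonant terms.

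\paragraph*{Results of the paper}
We give a direct proof of the main result of \cite{SS}, its Theorem~2. It concerns the system and controller
\begin{align}
\dot x &= f(x,t)+\sum_{i=0}^{m} g_i(x,t)\,u^{2i+1}, \label{sys}\\
u &= (\alpha\omega)^{\frac{1}{4m+2}}\cos\big(\omega t+kV(x,t)\big), \label{ctrl}
\end{align}
where $x,f,g_i\in\R^n$, $V$ is scalar, $\alpha>0$ and $k\in\R$, and the averaged system
\begin{equation}
\dot{\bar x}=F(\bar x,t),\quad
F=f-k\alpha\frac{A_m}{2^{4m+1}}\,g_mg_m^T(\nabla V)^T, \label{avg}
\end{equation}
where $A_m=\sum_{l=0}^m\binom{2m+1}{l}^2$. Suppose that the data obey time-uniform local bounds (Assumption~\ref{ass}) and that (\ref{avg}) is globally uniformly asymptotically stable. Theorem~\ref{main} states that, for large $\omega$, the closed loop follows (\ref{avg}) for all time and is semiglobally practically stable.

The proof rests on one estimate. Over a dither period $h=2\pi/\omega$ in which the data do not switch,
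\[
\frac{x(t+h)-x(t)}{h}=F(x(t),t)+o(1),\qquad \omega\to\infty .
\]
The left side is exactly the derivative of the sliding mean of $x$, so Gronwall's inequality applies at once. The estimate itself takes a single Taylor expansion, because we keep $\cos^{2m+1}$ whole and use only its mean and its mean square. The proof needs no harmonics, weak limits, Lie brackets or coordinate changes, and it quotes no averaging or stability theorem.

The ingredients have precedents. Substituting the leading ripple back into the equation is Kapitza's idea \cite{Kap}, and it is offered in \cite{S26} as intuition for the affine case. Rigorous one-period expansions for extremum seeking appear in \cite{ME} and, through Volterra series, in \cite{GZE}. Integration over a sliding period underlies the time-delay approach to averaging \cite{FZ,ZF}. The passage to infinite time is the restarting argument of \cite{MA}. Our contribution is to combine these into a short and complete proof for (\ref{sys}), (\ref{ctrl}).

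\section{Background}

We write $D$ for the derivative in $x$, regard $\nabla V=DV$ as a row vector, and let $B_r$ be the closed ball of radius $r$ about a point $x^\star$. This point is \emph{globally uniformly asymptotically stable} (GUAS) if the following hold, with positive constants that do not depend on the initial time $t_0\ge0$.
\begin{itemize}
\item[(i)] For each $c_2$ there is $c_1$ such that solutions starting in $B_{c_1}$ stay in $B_{c_2}$ for all $t\ge t_0$.
\item[(ii)] For each $c_1$ there is $c_2$ with the same property.
\item[(iii)] For all $c_1,c_2$ there is $T$ such that solutions starting in $B_{c_1}$ lie in $B_{c_2}$ for all $t\ge t_0+T$.
\end{itemize}
For a system depending on $\omega$, the point is $\frac1\omega$-\emph{semiglobally practically uniformly asymptotically stable} ($\frac1\omega$-SPUAS) if each statement holds for all $\omega$ above a threshold \cite{MA}. The threshold may depend on $c_1,c_2$ but not on $t_0$, and the constants do not depend on $\omega$.

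\begin{assumption}\label{ass}
Each $q\in\{f,g_0,\dots,g_m,V\}$ is $C^2$ in $x$, and is differentiable in $t$ outside a set of switching times, at which it may jump. These properties are uniform in time: the number of switching times in a unit interval is bounded, and for every ball $B$ the functions $f$, $g_i$, $Dq$, $D^2q$ and, between switching times, $\partial_tq$ are bounded on $B\times[0,\infty)$.
\end{assumption}

The first sentence is the hypothesis of \cite{SS}. Uniformity is not stated there, but the appeal to \cite{MA} requires estimates that are uniform in $t_0$, and Section~\ref{sec:ex} shows that the theorem fails if the second sentence is omitted. Bounds of this kind are standard; compare \cite[Assumption~A2]{Durr}. No mixed derivative $\partial_tDq$ is required.

Solutions are absolutely continuous functions satisfying the equation almost everywhere. Under Assumption~\ref{ass}, the closed-loop field (for fixed $\omega$) and $F$ are bounded and Lipschitz in $x$ on every ball, uniformly in $t$. Hence solutions exist, are unique, and continue as long as they remain bounded.

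\section{The Main Result}

\begin{theorem}[{\cite[Theorem 2]{SS}}]\label{main}
Let Assumption~\ref{ass} hold and let $x^\star$ be GUAS for (\ref{avg}). For all $R,\delta>0$ there are a compact set $K$ and a number $\omega^\star$ with the following property. If $\omega>\omega^\star$, $t_0\ge0$ and $x(t_0)=\bar x(t_0)\in B_R$, then the solutions of (\ref{sys}), (\ref{ctrl}) and of (\ref{avg}) exist and satisfy
\begin{equation}
\bar x(t)\in K,\quad |x(t)-\bar x(t)|<\delta\quad\text{for all }t\ge t_0. \label{track}
\end{equation}
In particular, $x$ stays in the $\delta$-neighborhood of $K$. Moreover, $x^\star$ is $\frac1\omega$-SPUAS for (\ref{sys}), (\ref{ctrl}).
\end{theorem}

\begin{IEEEproof}
Take $x^\star=0$ and put
\[
h=\frac{2\pi}{\omega},\qquad \epsilon=\omega^{-\frac12}+\omega^{-\frac1{2m+1}},\qquad \phi=\cos^{2m+1}.
\]
Let $\mean{\cdot}$ denote the mean over a period. Wallis' integral and the identity $\binom{2N}{N}=\sum_{l=0}^N\binom Nl^2$ give
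\begin{equation}
\mean{\phi^2}=\frac{1}{2^{4m+2}}\binom{4m+2}{2m+1}=\frac{A_m}{2^{4m+1}}. \label{const}
\end{equation}
The closed loop is $\dot x=f(x,t)+\sum_i a_ib_i(x,t,\omega t)$, where
\[
b_i(x,t,\tau)=g_i(x,t)\cos^{2i+1}\big(\tau+kV(x,t)\big)
\]
and $a_i=(\alpha\omega)^{\frac{2i+1}{4m+2}}$. Thus $a_m=\sqrt{\alpha\omega}$, while $a_i=O(\epsilon\sqrt\omega)$ for $i<m$.

In Steps 1 and 2 we fix $\rho>1$ and $T>0$. The constants in $O(\cdot)$, and the meaning of ``large $\omega$'', depend only on $\rho$, $T$, $k$, $\alpha$ and the data.

\emph{Step 1: one period.}
Let $x(t)\in B_\rho$. In $B_{\rho+1}$ the speed is $O(\sqrt\omega)$. So for large $\omega$ the solution stays in that ball until time $t+h$, and
\begin{equation}
d(s):=x(s)-x(t)=O(\omega^{-1/2}),\qquad t\le s\le t+h. \label{crude}
\end{equation}
Suppose that $[t,t+h]$ contains no switching time. Since $|d|^2+|s-t|=O(1/\omega)$, Taylor's formula gives
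\[
b_i(x(s),s,\omega s)=b_i+Db_i\,d+O(1/\omega).
\]
Here and for the rest of this step, omitted arguments $(x,t)$ are frozen at $(x(t),t)$, and $\tau=\omega s$. As $f(x(s),s)=f+O(\epsilon)$, and $a_id=O(\epsilon)$ for $i<m$, we obtain
\begin{equation}
\dot d=f+\sum_{i=0}^m a_ib_i+a_mDb_m\,d+O(\epsilon). \label{taylor}
\end{equation}
With $\theta=\omega s+kV$ we have
\[
b_m=\phi(\theta)g_m,\qquad Db_m=\phi(\theta)Dg_m+k\phi'(\theta)g_m\nabla V .
\]
Let $\Phi$ be the primitive of $\phi$ for which $\Phi(\theta)=0$ at $s=t$. It is periodic because $\mean\phi=0$. By (\ref{crude}) and (\ref{taylor}), $\dot d=a_m\phi(\theta)g_m+O(\epsilon\sqrt\omega)$. Integrating,
\[
d=\frac{a_m}{\omega}\,\Phi(\theta)\,g_m+O(\epsilon/\sqrt\omega),
\]
and since $a_m^2=\alpha\omega$,
\begin{multline}
a_mDb_m\,d=\alpha\,(\phi\Phi)(\theta)\,Dg_m\,g_m\\
+k\alpha\,(\phi'\Phi)(\theta)\,g_mg_m^T(\nabla V)^T+O(\epsilon). \label{product}
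\end{multline}
Now average (\ref{taylor}) over $s\in[t,t+h]$, during which $\theta$ runs through exactly one period. Odd powers of the cosine have mean zero, so every $a_ib_i$ drops out. In (\ref{product}), periodicity gives
\[
\mean{\phi\Phi}=\tfrac12\mean{(\Phi^2)'}=0,\qquad
\mean{\phi'\Phi}=-\mean{\phi\Phi'}=-\mean{\phi^2}.
\]
In view of (\ref{const}), what remains is
\begin{equation}
\frac{x(t+h)-x(t)}{h}=F(x(t),t)+O(\epsilon). \label{key}
\end{equation}

\emph{Step 2: finite time.}
Suppose that $x(t_0)=\bar x(t_0)$ and that $\bar x$ stays in $B_{\rho-1}$ on $[t_0,t_0+T]$. Let $[t_0,t_e]$ be the largest initial part of this interval on which $x\in B_\rho$. There the sliding mean
\[
z(t)=\frac1h\int_t^{t+h}x(s)\,ds
\]
satisfies $z=x+O(\epsilon)$ by (\ref{crude}), and $\dot z$ is the left side of (\ref{key}). The times $t$ for which $[t,t+h]$ contains a switching time have total measure $O(h)$. At those times $\dot z-F=O(\sqrt\omega)$ by (\ref{crude}), so they contribute only $O(\omega^{-1/2})$ to the integral of $\dot z-F$. Hence
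\[
x(t)=x(t_0)+\int_{t_0}^tF(x(s),s)\,ds+O(\epsilon),\qquad t_0\le t\le t_e .
\]
Subtract the integral equation for $\bar x$. Since $F$ is Lipschitz on $B_\rho$, Gronwall's inequality gives
\begin{equation}
|x(t)-\bar x(t)|=O(\epsilon),\qquad t_0\le t\le t_e. \label{finite}
\end{equation}
For large $\omega$ this implies $|x(t_e)|<\rho$, and so $t_e=t_0+T$.

\emph{Step 3: all time.}
By GUAS, choose $\rho$, then $0<r\le\min\{R,\delta/3\}$, then $T$, so that solutions of (\ref{avg}) behave as follows. Those starting in $B_R$ stay in $K=B_{\rho-1}$, and lie in $B_{r/2}$ once time $T$ has elapsed. Those starting in $B_r$ stay in $B_{\delta/3}$. Choose $\omega^\star$ so that for $\omega>\omega^\star$ Step~2 applies, with error at most $r/2$ in (\ref{finite}).

Let $t_j=t_0+jT$. If $x(t_j)\in B_R$, then on $[t_j,t_{j+1}]$ the solution $x$ is within $r/2$ of the solution $\bar x_j$ of (\ref{avg}) with $\bar x_j(t_j)=x(t_j)$. Therefore $x(t_{j+1})\in B_r\subset B_R$, and by induction this holds for every $j$. On $[t_0,t_1]$ we have $|x-\bar x|\le r/2$, and on each later interval
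\[
|x-\bar x|\le|x-\bar x_j|+|\bar x_j|+|\bar x|\le\frac r2+\frac\delta3+\frac r2<\delta .
\]
This proves (\ref{track}).

Finally, use (\ref{track}) with $R=c_1$. Properties (i) and (iii) for the closed loop follow from those for (\ref{avg}), applied with $c_2/2$, by taking $\delta=c_2/2$. Property (ii) follows by taking $\delta=1$ and increasing $c_2$ by one.
\end{IEEEproof}

\begin{remark}
Steps 1 and 2 do not use stability, and for $\omega\ge2\pi$ they use the data only at times in $[t_0,t_0+T+1]$. So if the bounds of Assumption~\ref{ass} hold merely on bounded time intervals, we still have $x-\bar x=O(\epsilon)$ on every compact interval $[t_0,t_0+T]$ on which $\bar x$ exists. The constant may then depend on $t_0$.
\end{remark}

\section{An Application of the Main Result}

The $g_i$ are declared in \cite{SS} to be square matrices, although with the scalar input (\ref{ctrl}) equation (\ref{sys}) makes sense only for vectors. The same proof covers matrices when each column has its own input.

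\begin{corollary}
Let $g_i(x,t)\in\R^{n\times p}$ and $u\in\R^p$, with the powers in (\ref{sys}) taken componentwise. Replace (\ref{ctrl}) by
\[
u_j=(\alpha\omega_j)^{\frac1{4m+2}}\cos\big(\omega_jt+kV(x,t)\big),\qquad\omega_j=2^{j-1}\omega .
\]
If Assumption~\ref{ass} holds and $x^\star$ is GUAS for (\ref{avg}), then the conclusions of Theorem~\ref{main} hold.
\end{corollary}

\begin{IEEEproof}
Only Step 1 changes, and $h$ is still a common period. Let $v_j$ be the columns of $g_m$, let $\theta_j=\omega_js+kV$, and let $\Phi_j$ be the primitive of $\phi$ with $\Phi_j(\theta_j)=0$ at $s=t$. Then
\[
d=\sum_l\sqrt{\alpha/\omega_l}\;\Phi_l(\theta_l)\,v_l+O(\epsilon/\sqrt\omega),
\]
and up to $O(\epsilon)$ the term (\ref{product}) becomes
\[
\alpha\sum_{j,l}\sqrt{\frac{\omega_j}{\omega_l}}\;\Phi_l(\theta_l)\big(\phi(\theta_j)Dv_j+k\phi'(\theta_j)v_j\nabla V\big)v_l .
\]
The frequencies in $\phi(\theta_j)$ and $\phi'(\theta_j)$ are odd multiples of $\omega_j$. Those in $\Phi_l(\theta_l)$ are zero and odd multiples of $\omega_l$. For $j\ne l$ these sets are disjoint, so the term has mean zero. The terms with $j=l$ average as before, and $\sum_jv_jv_j^T=g_mg_m^T$. This gives (\ref{key}).
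\end{IEEEproof}

\section{Example of a System Without Uniform Bounds}\label{sec:ex}

Smoothness in $x$ and piecewise differentiability in $t$ do not by themselves give Theorem~\ref{main}. The conclusion can fail if a coefficient, its time derivative, or its switching rate is unbounded.

\begin{example}
Take $n=m=k=\alpha=1$, $V=x^2$, and
\[
\dot x=-x+g(t)u^3,\qquad u=\omega^{1/6}\cos(\omega t+x^2).
\]
The averaged system $\dot{\bar x}=-\big(1+\frac58g(t)^2\big)\bar x$ is GUAS for every piecewise continuous $g$. Suppose that a closed-loop solution satisfies $|x(t)|\le0.1$ for all $t\ge0$. Integrating the equation over any interval $I$ of length at most one gives
\begin{equation}
\sqrt\omega\int_Ig(t)\cos^3(\omega t+x^2)\,dt\le0.3. \label{ex}
\end{equation}
Also, $|\cos^3(\omega t+x^2)-\cos^3\omega t|\le3x^2\le0.03$.

First let $g(t)=t$ and $\omega\ge3$. On the interval where $|\omega t-2\pi j|\le\pi/3$, the integrand is at least $(\frac18-0.03)t$. This contradicts (\ref{ex}) as $j\to\infty$.

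Next, on each $[j,j+1)$, $j=0,1,\dots$, let $g(t)=\cos2\pi jt$; alternatively, let $g(t)=\operatorname{sgn}\cos2\pi jt$. Take $\omega=2\pi j$ and $I=[j,j+1)$ with $j\ge1$. In both cases $|g|\le1$ and $g\cos^3\omega t\ge\cos^4\omega t$ on $I$. The integral is therefore at least $\frac38-0.03$, which again contradicts (\ref{ex}).

In all three cases there are arbitrarily large $\omega$ for which every solution leaves $[-0.1,0.1]$. So (\ref{track}) fails for $x(0)=0$, and the origin is not $\frac1\omega$-SPUAS.
\end{example}

\section{Conclusions}

Under time-uniform local bounds, the stabilization theorem of \cite{SS} follows from one Taylor expansion over a dither period, Gronwall's inequality, and an induction over time intervals. The proof also explains the averaged system. The lower powers of $u$ disappear because they have mean zero and amplitude $o(\sqrt\omega)$, and the constant $A_m/2^{4m+1}$ is the mean square of $\cos^{2m+1}$.

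\end{document}
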